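\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Quantum iterative methods with arbitrary update subroutines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the iterates of a numerical method are stored in quantum amplitudes, each step calls the circuit for the previous iterate several times, and the cost grows exponentially with the number of steps. Kerenidis and Prakash removed this growth for gradient descent with affine updates. We determine when it can be removed in general. A step may be any quantum subroutine that calls the circuits for earlier iterates and their inverses, so it may use amplitude amplification, singular value transformation or a linear system solver. We show that $\tau$ such steps can be performed in dimension $n$ and to error $\epsilon$ in time polynomial in $\tau$, the cost and normalization of one step, $\log(n/\epsilon)$, and the sensitivity $\Lambda$ of later iterates to earlier ones. Polynomial sensitivity is also necessary if all segments of the method are to be implemented efficiently to high precision. Tolerance to rounding errors does not suffice: we give a method that tolerates constant errors in every step and needs $2^{\Omega(\tau)}$ quantum queries. Our main tool is a quantum solver for well-conditioned nonlinear systems. As applications we minimize every strongly convex function on $\C^n$ whose gradient has an efficient quantum subroutine, and we solve least squares with nuclear norm regularization, in time polylogarithmic in the dimension.
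\end{abstract}

\section{Introduction}

Since the linear system solver of Harrow, Hassidim and Lloyd \cite{HHL}, many operations have become available on vectors that are stored in the amplitudes of a quantum state. One can add such vectors, multiply them by matrices, normalize them, contract them with each other and transform their singular values, often in time polylogarithmic in the dimension \cite{GSLW}. Classical optimization algorithms consist of operations of this kind placed inside a loop.

The loop is the difficulty. An unknown state cannot be copied, so a step that needs the current iterate $d$ times has to run the whole preceding computation $d$ times. After $\tau$ steps the cost is $d^\tau$. This growth occurs in the quantum gradient and Newton methods of \cite{RSWPL}, in the Euler method of \cite{LO} and in the fixed point iterations of \cite{DP}.

Kerenidis and Prakash \cite{KP} avoided it when the update is affine. The last iterate is then a sum of residuals, which they prepare together in a history state. They left iterative methods outside this framework as a direction for future work. Carleman linearization \cite{Liu,Jen} has since extended the linear theory to polynomial differential equations whose nonlinear part is small compared with the linear part.

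In this work we treat arbitrary updates. We show that nested quantum subroutines can be run at polynomial cost whenever the iteration that they define amplifies small perturbations only polynomially. The nonlinearity need not be weak. We also give two lower bounds that explain why this is the right hypothesis.

\subsection{The subroutine model}

We write $\norm{\cdot}$ for the Euclidean and operator norms and $\norm{\cdot}_F$ for the Frobenius norm. Derivatives and convexity on $\C^n$ refer to the real space $\R^{2n}$. A derivative therefore has the form $u\mapsto Ju+K\bar u$ for complex matrices $J,K$.

\begin{definition}
A unitary $U$ \emph{encodes} $x\in\C^n$ if $U\ket0\ket0=\ket0x+\ket\perp$, where the first register of $\ket\perp$ is orthogonal to $\ket0$. Let $\ket\varnothing=\ket1\ket0$. The \emph{canonical encoding} $U_x$ flips the first qubit and then rotates $\ket\varnothing$ towards $\ket0x$ by the angle $\arcsin\norm x$.
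\end{definition}

\begin{definition}
A \emph{subroutine} with arguments $x_1,\dots,x_p\in\C^n$ is a quantum circuit that contains $d$ \emph{calls}. A call applies $U_{x_t}$, or $U_{x_t}^{-1}$, where $t$ is read from a label register and the label $0$ does nothing. The subroutine \emph{computes $F$ with normalization $\alpha$} if it encodes $F(x_1,\dots,x_p)/\alpha$. Its \emph{cost} is its number of gates.
\end{definition}

\noindent A circuit that works for all encodings of its arguments works for the canonical ones, so the usual routines of quantum linear algebra are included. The gates may include queries to data, for instance to the QRAM data structures of \cite{KP}. We assume that all gates can be controlled and inverted. Errors in the gates add up linearly, and we treat the gates as exact.

Inverse calls are an essential part of the model. Amplitude amplification uses them, and so does contraction. For example, if the iterate is an $n\times n$ matrix $X$ stored as a vector, then one call and one inverse call give a block encoding of $XX^\dagger$. In contrast, the linear map $X\otimes\bar X\mapsto XX^\dagger$ has norm $\sqrt n$. A model in which updates are polynomials with bounded coefficient matrices does not contain even this step.

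\begin{definition}
An \emph{iterative method} is a sequence $x_t=F_t(x_1,\dots,x_{t-1})$ for $1\le t\le\tau$, where $F_1$ is a constant. Consider the perturbed run $y_t=F_t(y_1,\dots,y_{t-1})+e_t$ with $e_t\in\C^n$. The \emph{sensitivity} of the method is
\[
\Lambda=\max_{j\le t}\ \norm{\partial y_t/\partial e_j}\quad\text{at } e=0 .
\]
\end{definition}

\noindent The sensitivity depends only on the derivatives of the steps along the one trajectory that is being computed. Our algorithms are given upper bounds on $\Lambda$ and on the other parameters.

\subsection{Quantum iterative methods}

\begin{result}[Theorem \ref{iter}]\label{r1}
Suppose that every step of an iterative method is computed by a subroutine with cost $C$ and normalization $\alpha$, and that $\norm{x_t}\le3/4$ for all $t$. Then $x_\tau$ can be encoded to error $\epsilon$ in time $\poly(\tau,\Lambda,C,\alpha,\log(n/\epsilon))$.
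\end{result}

\noindent The normalized state $x_\tau/\norm{x_\tau}$ is then obtained by $O(1/\norm{x_\tau})$ rounds of amplitude amplification. Gradient descent and stochastic gradient descent on smooth convex losses have $\Lambda=1$ for the usual step sizes. For them the result removes the restriction to affine gradients in \cite{KP}. The steps may also be computed approximately (Lemma \ref{approx}).

A \emph{segment} of a method $x_t=F_t(x_{t-1})$ is one of the maps $F_t\circ\dots\circ F_{j+1}$. Result \ref{r1} applies to every segment, and in this form it has a converse for each individual method.

\begin{result}[Informal version of Theorems \ref{converse} and \ref{noise}]
(i) The segments of a method with efficient steps can all be computed near the trajectory with $\poly(\tau,\log(1/\epsilon))$ calls if and only if $\Lambda\le\poly(\tau)$.

(ii) There is a method with $O(1)$ queries per step whose last iterate reveals a hidden bit, even if an adversary adds an error of norm $1/100$ in every step. Every quantum algorithm needs $2^{\Omega(\tau)}$ queries to find this bit.
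\end{result}

\subsection{A quantum solver for nonlinear systems}

We do not execute the steps one after another. We regard the whole history $(x_1,\dots,x_\tau)$ as the solution of the system $x_t-F_t(x_1,\dots,x_{t-1})=0$, and we solve this system by continuation.

\begin{result}[Informal version of Theorem \ref{main}]
Let $G_s(x)=0$ be a path of systems that starts at the system $x=0$ and is computed by subroutines with $d$ calls. Suppose that it has a continuous path of bounded solutions along which the inverse derivative has norm at most $\kappa$. Then the final solution can be encoded to error $\epsilon$ with $\poly(d,\kappa,\log(1/\epsilon))$ uses of the subroutines.
\end{result}

Let us describe the ideas. The subroutine for $G$ expects a circuit for the solution $x$, which we do not have. We answer its calls from a reservoir of bosons instead. A call couples the subroutine to the reservoir with a small strength $h$, so that it can take a particle or give one back. A reservoir in a coherent state with amplitude of order $1/h$ behaves nearly like a circuit for the corresponding vector. Under this substitution the nonlinear map $G$ becomes a linear operator $\widehat G$ on the reservoir, which is small on states concentrated near a solution. The reservoir holds polynomially many particles, and each takes $O(\log n)$ qubits.

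Three problems remain. First, inverse calls create particles. Because of them $\widehat G$ need not have a kernel, and the coherent state is in general not close to a singular vector. We show that the relevant singular vector is close to a squeezed state, and that it has a gap and a number of excitations that do not depend on $n$. The reason is that the antilinear part of the derivative of any subroutine is bounded in \emph{Frobenius} norm.

Second, $\widehat G$ need not have a global gap, because we know nothing about $G$ away from the path. We prove an exponential decay estimate which shows that the algorithm does not see the rest of the spectrum.

Third, the squeezing biases the output by an inverse polynomial amount. We show that the bias is an analytic function of $h$ that vanishes at $h=0$, and we cancel it by extrapolation.

\subsection{Applications}

\noindent{\it Convex optimization.} For a positive definite linear system the objective is quadratic. The next result covers general strongly convex objectives. The same theorem applies to saddle point problems and to fixed points of contractions.

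\begin{result}[Theorem \ref{mono}]
Let $f$ be $\lambda$-strongly convex on the ball of radius $3/4$ in $\C^n$, with a minimizer of norm at most $1/2$. Let $\nabla f$ be computed with cost $C$ and normalization $\alpha$. Then the minimizer can be encoded to error $\epsilon$ in time $\poly(C,\alpha/\lambda,\log(n/\epsilon))$.
\end{result}

\noindent{\it Least squares with nuclear norm regularization.} The standard convex method for fitting a low rank matrix alternates gradient steps with thresholding of the singular values \cite{CCS}. Each thresholding step makes many calls and inverse calls to the current iterate.

\begin{result}[Theorem \ref{nuclear}]
Let $\norm A,\norm b\le1$, and let $A,b$ be stored in the QRAM data structure of \cite{KP} with parameter $\mu(A)$. The minimizer of $\frac12\norm{A\,\mathrm{vec}(X)-b}^2+\frac\lambda2\norm X_F^2+\nu\norm X_*$ can be encoded, up to a known scale, to error $\epsilon$ in time polynomial in $\mu(A),1/\lambda,1/\nu,1/\epsilon$ and the logarithms of the dimensions.
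\end{result}

\subsection{Related Work and Discussion}

The closest model to ours is that of Deiml and Peterseim \cite{DP}. They implement fixed point and Newton iterations on encoded vectors, with a cost exponential in the number of steps. The Carleman algorithms \cite{Liu,Jen} require that a ratio of nonlinearity to dissipation, or to a resonance gap, be less than one. A recent variant shifts the point of expansion \cite{WJVD}. Lloyd et al.\ \cite{Lloyd} proposed to simulate nonlinear equations in polynomial time with many interacting copies of the state. Br\"ustle and Wiebe \cite{BW} observed that this cannot hold without further assumptions, and gave an algorithm that is exponential in the evolution time. Worst case lower bounds based on separating trajectories appear in \cite{CY,Liu,BW}. Theorem \ref{converse} uses the same principle. Theorem \ref{noise} needs a different argument, since its answer is insensitive to errors.

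Several ingredients of our solver are known. Copies of a state serve as a mean field in \cite{Lloyd} and replace an oracle in \cite{LMR}. A polynomial in annihilation operators kills the coherent states at its roots, which is the principle behind cat codes \cite{Mir}. Linear systems are solved by following an eigenvector in \cite{SSO}, and we move between neighboring eigenvectors as in \cite{WA,BKS}. The spectral analysis is a quantitative form of the harmonic, or Bogoliubov, approximation \cite{Sim,LNSS}, with the exponential weights of Combes--Thomas and Agmon \cite{CT,Agm}. The last step is Richardson extrapolation. Our contribution is the substitution of a reservoir into an arbitrary subroutine, together with dimension-free estimates that turn it into an algorithm.

The polynomials in our bounds have high degree and we have not optimized them. For affine updates the existing algorithms are much faster. Finding the right exponents is open. We also note that $\Lambda$ includes imaginary perturbations even when the data are real. This makes no difference for steps that are polynomials in the entries of $x$, but it can matter for steps that involve $\bar x$.

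\section{Quantum Preliminaries}

\subsection{Quantum algorithms}

A unitary \emph{block encodes} $M$ if $M$ is its block with all ancillas in the state $\ket0$. Encodings and block encodings are closed under products, tensor products, adjoints and linear combinations. A linear combination is divided by the $\ell_1$ norm of its coefficients \cite{GSLW}.

\begin{theorem}[Singular value transformation \cite{GSLW}]\label{qsvt}
(a) If $U$ encodes $y/\Theta$ with $\norm y\le7/8$ and $\Theta>1$, then $O(\Theta\log(\Theta/\epsilon))$ uses of $U^{\pm1}$ encode a vector within $\epsilon$ of $y$.
(b) If $U$ block encodes a Hermitian $M$, and $P$ is a real polynomial of degree $k$ with $|P|\le1$ on $[-1,1]$, then $O(k)$ uses of $U^{\pm1}$ block encode $P(M)/2$.
(c) For $0<a<b$ and $0<\delta<1/2$ there is a polynomial $u:[-1,1]\to[0,1]$ of degree $O(\log(1/\delta)/(b-a))$ with $u(t)\le\delta$ for $t\le a$ and $u(t)\ge1-\delta$ for $t\ge b$.
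\end{theorem}

\begin{theorem}[Simulation \cite{BCCKS} and phase estimation \cite{Kit}]\label{sim}
Let $M$ be self-adjoint with $\norm M\le2$.
(a) The unitary $e^{iM}$ can be implemented to error $\eta$ with $O(\log(1/\eta))$ uses of a block encoding of $M/2$.
(b) With $O(\log(1/\eta)/\delta)$ controlled uses of $e^{iM}$ one can estimate the eigenvalue of a given eigenvector to within $\delta$, with failure probability at most $\eta^2$, leaving the eigenvector unchanged.
\end{theorem}

\noindent The proof of (a) uses only norm bounds on a Taylor series, so it holds on any Hilbert space. We also use from \cite{BCCKS} that a sparse Hamiltonian with efficiently computable nonzero entries can be simulated in time polynomial in its sparsity, its largest entry, the evolution time, the number of qubits and $\log(1/\eta)$.

\begin{theorem}[Fixed point search \cite{Gro,WA}]\label{fp}
For a unit vector $\Psi$ let $R_\Psi=I+(e^{i\pi/3}-1)\Psi\Psi^\dagger$. There is a fixed sequence of $O(\log(1/\eta))$ operators $R_\Psi^{\pm1},R_{\Psi'}^{\pm1}$ that maps $\Psi$ to within $\eta$ of a multiple of $\Psi'$ whenever $|\langle\Psi,\Psi'\rangle|\ge1/2$.
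\end{theorem}

\subsection{Bosons}

Let $\F$ be the Fock space with $pn$ modes, indexed by pairs $k=(t,i)$. It has an orthonormal basis labelled by finite multisets of modes. We write $\Omega$ for the vacuum, $a_k$ for the annihilation operators and $N=\sum_ka_k^\dagger a_k$ for the number operator. \emph{Level} $j$ is the eigenspace $N=j$, which has finite dimension. The displacement $W(u)=\exp\sum_k(u_ka_k^\dagger-\bar u_ka_k)$ is unitary and satisfies $W(u)^\dagger a_kW(u)=a_k+u_k$. Also $W(u)W(v)=W(u+v)$ up to a phase. A vector is \emph{smooth} if it lies in the domain of every power of $N$.

\begin{theorem}[Williamson \cite{Wil}, see \cite{Fol} for the quantization]\label{will}
Let $L_i=\sum_k(J_{ik}a_k+K_{ik}a_k^\dagger)$, and suppose that the real quadratic form $q(u)=\norm{Ju+K\bar u}^2$ is positive definite. There is a real linear map $T$ that preserves $\mathrm{Im}\langle\cdot,\cdot\rangle$ and satisfies $q(Tu)=\sum_k\omega_k|u_k|^2$. The operator $\sum_iL_i^\dagger L_i$ is conjugate to $E_0+\sum_k\omega_ka_k^\dagger a_k$, for a constant $E_0$, by a unitary that preserves smooth vectors.
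\end{theorem}

\section{The Quantum Nonlinear System Solver}

In this section we prove the following theorem.

\begin{theorem}\label{main}
Let $G_0,\dots,G_r$ be maps from $p$-tuples of vectors in $\C^n$ to $\C^{pn}$, computed with normalization $1$, cost $C$ and at most $d\ge1$ calls. Let $G_0(x)=cx$ for a known $0<c\le p^{-1/2}$. Define $G_s$ for $s\in[0,r]$ by piecewise linear interpolation. Suppose that a continuous path $x(s)$ and a number $\kappa\ge1$ satisfy
\[
G_s(x(s))=0,\qquad\max_t\norm{x_t(s)}\le3/4,\qquad\norm{DG_s(x(s))^{-1}}\le\kappa\qquad(0\le s\le r).
\]
Given $\kappa$ and $0<\epsilon\le1/4$, Algorithm \ref{alg} encodes a vector within $\epsilon$ of $x_p(r)$. It runs the subroutines $Q=r(d\kappa)^{16}\polylog(rd\kappa/\epsilon)$ times and has cost $O(QC)+\poly(Q,\log(pn))$.
\end{theorem}

We compute $G_0$ by one call on a uniform superposition of labels, followed by a rescaling. We compute $G_s$ as a linear combination of two consecutive subroutines. After doubling $d$ and adding idle calls, we may assume that every $G_s$ makes exactly $d$ calls. Fix the parameters
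\begin{equation}\label{par}
\chi=2d\kappa,\quad\gamma=\frac1{8\chi^2},\quad\ell=\Big\lceil C_1\log\frac{r\chi}{\epsilon}\Big\rceil,\quad m=\lceil C_2\chi^2\ell\rceil^2,\quad h_0=\frac\gamma{8m}.
\end{equation}
Here $C_2\ge200$ and then $C_1$ are chosen as sufficiently large absolute constants.

\subsection{Answering calls from a reservoir}

For $z=(z_1,\dots,z_p)\in\C^{pn}$ let
\[
B(z)=\sum_k(z_kE_k-\bar z_kE_k^\dagger),\qquad E_{(t,i)}=\ket t\bra t\otimes\ket{0,i}\bra\varnothing ,
\]
where $k$ ranges over the modes. Up to a fixed gate, a call is $e^{\pm B(z)}$ with $x_t=z_t\sin\norm{z_t}/\norm{z_t}$. Where all $\norm{x_t}\le3/4$, the derivative of $z\mapsto x$ has singular values in $[1/2,1]$. Since $B(z)$ is skew-adjoint and $\norm{B(z)}\le\norm z$, the vector encoded by a subroutine with $d$ calls has first and second derivatives in $z$ of norm at most $d$ and $d^2$.

Write $g_s(z)=G_s(x)$ and let $z(s)$ correspond to $x(s)$. Then $\norm{Dg_s(z(s))u}\ge\norm u/(2\kappa)$. For $\Delta=z(s')-z(s)$ we get
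\[
\norm\Delta/(2\kappa)-d^2\norm\Delta^2/2\le\norm{g_s(z(s'))}\le2|s-s'| .
\]
By continuity, $\limsup_{s'\to s}\norm\Delta/|s-s'|\le4\kappa$ at every $s$. Hence
\begin{equation}\label{speed}
\norm{z(s)-z(s')}\le4\kappa|s-s'| .
\end{equation}

Now set $S=\sum_kE_k\otimes a_k$ and $\widehat B=S-S^\dagger$. We have $S^\dagger S\le N$, so $S$ maps level $j$ to level $j-1$ with norm at most $\sqrt j$. The operators $S$ and $S^\dagger$ act on orthogonal states of the call register and have orthogonal ranges. Therefore
\begin{equation}\label{Bbound}
\norm{\widehat B\phi}\le\norm{\sqrt{N+1}\,\phi}.
\end{equation}
The operator $\widehat B$ conserves the number of particles if a call register in a state $\ket{0,i}$ counts as one particle. It is thus a direct sum of finite skew-Hermitian matrices.

For real $h\ne0$, the \emph{quantization} of a subroutine replaces each $e^{\pm B(z)}$ by $e^{\pm(h/d)\widehat B}$. All calls use the same reservoir $\F$. The quantized subroutine for $G_s$ is a unitary that block encodes an operator $\widehat G_s:\F\to\C^{pn}\otimes\F$. This operator is piecewise linear in $s$, so
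\begin{equation}\label{Glip}
\norm{\widehat G_s}\le1,\qquad\norm{\widehat G_s-\widehat G_{s'}}\le2|s-s'|,\qquad\widehat G_0\Omega=0 .
\end{equation}
The last identity holds because $\widehat B$ annihilates $\ket t\ket\varnothing\otimes\Omega$.

To study $\widehat G_s$ near the solution we conjugate by $W_s=W(dz(s)/h)$. This is done only in the analysis. Fix $s$ and define
\[
A=W_s^\dagger\widehat G_sW_s/h,\qquad w=\min(\sqrt N,\sqrt m),\qquad\varphi=\max(1-N/m,0).
\]
Let $\Pi$ be the projector onto the levels below $m$.

\begin{lemma}\label{expand}
Let $0<|h|\le h_0$.
\begin{enumerate}
\item $A\Pi=\sum_{j\ge1}h^{j-1}\Gamma_j\Pi$, where $\Gamma_j$ does not depend on $h$ and $\norm{\Gamma_j\Pi}\le m^{j/2}$. This series defines $A\Pi$ for all complex $|h|\le h_0$. With $L=\Gamma_1$ it satisfies $\norm{(A-L)\Pi}\le\gamma/4$.
\item $L$ has components $L_i=\sum_k(J_{ik}a_k+K_{ik}a_k^\dagger)$, where $\norm{Ju+K\bar u}\ge\norm u/\chi$ for all $u$. Moreover $\norm K_F=\norm{L\Omega}\le1$ and $\norm{L\varphi-\varphi L}\le2/\sqrt m$.
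\item For real $h$ we have $\norm{e^{\pm w}Ae^{\mp w}-A}\le5$. Also $\norm{e^wW(u)e^{-w}}\le e^{4\norm u}$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conjugation by $W_s$ turns a quantized call into $e^{\pm(B(z(s))+(h/d)\widehat B)}$. Expand the circuit in a Dyson series in $h$. The constant term is $g_s(z(s))=0$. The coefficient $\Gamma_j$ is an integral over a simplex of volume $1/j!$. Its integrand is a product of $j$ factors $\pm\widehat B$ and of contractions that do not act on $\F$. By \eqref{Bbound},
\[
\norm{\Gamma_j\Pi}\le\sqrt{m(m+1)\cdots(m+j-1)}/j!\le m^{j/2}/\sqrt{j!}.
\]
So the series converges, and $\norm{(A-L)\Pi}\le2|h|m\le\gamma/4$.

The coefficient $L$ is linear in $\widehat B$. The same expression with $B(u)$ in place of $\widehat B$ equals $Dg_s(z(s))u/d$. Writing this derivative as $Ju+K\bar u$ gives the form of $L$ and the lower bound. Also $\norm K_F=\norm{L\Omega}\le1$ by \eqref{Bbound}. The commutator $[S,\varphi]$ maps level $j$ to level $j-1$, with norm at most $\sqrt j/m$ for $j\le m$, and it vanishes on higher levels. Hence $\norm{[\widehat B,\varphi]}\le2/\sqrt m$, and the same bound holds for $L$.

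For part 3, the values of $w$ on levels $j$ and $j-1$ differ by at most $1/\sqrt j$. Since $|e^y-1|\le2|y|$ for $|y|\le1$, conjugation by $e^{\pm w}$ changes $S$ by at most $2$ in norm, and changes $\widehat B$ by at most $4$. Note that $e^{\pm w}$ is a scalar outside finitely many levels, so it preserves domains. For skew-adjoint $Z$ and bounded $V$ we have $\norm{e^{Z+V}-e^Z}\le e^{\norm V}-1$. Applying this to the $d$ calls shows that $hA$ changes by at most $e^{4|h|}-1\le5|h|$. The same argument applies to the generator of $W(u)$, which changes by at most $4\norm u$.
\end{proof}

\begin{lemma}\label{quad}
For every smooth $\phi$,
\begin{equation}\label{coer}
\norm{\sqrt N\phi}\le2\chi\norm{L\phi}+\chi\norm\phi .
\end{equation}
The operator $L^\dagger L$ has a smooth unit ground state $\psi_0$ with eigenvalue $E_0\le1$. On the orthogonal complement of $\psi_0$ it is at least $E_0+\chi^{-2}$.
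\end{lemma}

\begin{proof}
The inverse of $u\mapsto Ju+K\bar u$ has norm at most $\chi$. Write it as $v\mapsto J'v+K'\bar v$. Evaluating it at $v$ and $iv$ shows that $\norm{J'},\norm{K'}\le\chi$. We have $J'J+K'\bar K=I$ and $J'K+K'\bar J=0$. Therefore
\[
a_k=\sum_iJ'_{ki}L_i+Y_k^\dagger,\qquad\text{where }Y_k=\sum_i\overline{K'_{ki}}\,L_i .
\]
The commutators $[Y_k,Y_k^\dagger]$ are scalars, and their sum is
\[
\norm{K'\bar J}_F^2-\norm{K'\bar K}_F^2\le\norm{J'K}_F^2\le\chi^2 .
\]
This is where the bound on $\norm K_F$ removes the dimension. It follows that $\sum_k\norm{Y_k^\dagger\phi}^2\le\chi^2\norm{L\phi}^2+\chi^2\norm\phi^2$. Since $\norm{\sqrt N\phi}^2=\sum_k\norm{a_k\phi}^2$, the triangle inequality gives \eqref{coer}.

Apply Theorem \ref{will}. Let $u$ and $v$ be the images under $T$ of the $k$-th basis vector and of $i$ times that vector. Then $|\mathrm{Im}\langle u,v\rangle|=1$, so one of them has norm at least $1$. Hence $\omega_k=q(u)=q(v)\ge\chi^{-2}$. Finally $E_0\le\norm{L\Omega}^2\le1$.
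\end{proof}

\subsection{The eigenvector near a solution}

On $\K=(\C\oplus\C\oplus\C^{pn})\otimes\F$ define
\[
H=\begin{pmatrix}0&I&A^\dagger\\ I&0&0\\ A&0&0\end{pmatrix},\qquad
H^\circ=\begin{pmatrix}0&\Pi&(A\Pi)^\dagger\\ \Pi&0&0\\ A\Pi&0&0\end{pmatrix}.
\]
The operator $H^\circ$ has finite rank. Its nonzero eigenvalues are $\pm\sqrt{1+\sigma^2}$, where $\sigma$ runs over the singular values of $A$ on the range of $\Pi$. Let $\lambda$ be the smallest positive eigenvalue, and let $\psi$ be the corresponding unit right singular vector. The eigenvector for $\lambda$ is
\[
\Psi=(\psi,\ \psi/\lambda,\ A\psi/\lambda)/\sqrt2 .
\]

\begin{proposition}\label{eig}
For real $|h|\le h_0$, the eigenvalue $\lambda$ is simple, lies in $[1,3/2]$, and is at distance at least $\gamma$ from the rest of the spectrum of $H^\circ$. For $h\neq0$ we have $\norm{e^w\Psi}\le e^{58\chi}$.
\end{proposition}

\begin{proof}
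First let $h=0$, so that $A\Pi=L\Pi$. By Lemma \ref{quad} and the min-max principle, the second positive eigenvalue is at least
\[
\sqrt{1+E_0+\chi^{-2}}\ge\sqrt{1+E_0}+2\gamma .
\]
For the first one we use the trial vector $\varphi\psi_0$, which lies in the range of $\Pi$. By \eqref{coer}, $\norm{\varphi\psi_0}\ge\langle\psi_0,\varphi\psi_0\rangle\ge1-9\chi^2/m$. The commutator bound in Lemma \ref{expand} and $\sqrt m\ge200\chi^2$ give
\[
\lambda\le\frac{\sqrt{1+E_0}+2/\sqrt m}{1-9\chi^2/m}\le\sqrt{1+E_0}+\gamma/4 .
\]
For general $h$ the eigenvalues move by at most $\gamma/4$, by Lemma \ref{expand}. This proves the first claim.

For the second claim let $\phi=e^w\psi$. We have $\Pi A^\dagger A\psi=(\lambda^2-1)\psi$, and $e^{2w}\psi$ lies in the range of $\Pi$. Taking the inner product with this vector and using part 3 of Lemma \ref{expand},
\[
2\norm\phi^2\ge(\lambda^2-1)\norm\phi^2=\langle e^{-w}Ae^w\phi,\ e^wAe^{-w}\phi\rangle\ge\norm{A\phi}^2-10\norm{A\phi}\norm\phi-25\norm\phi^2 .
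\]
Thus $\norm{A\phi}\le12.5\norm\phi$ and $\norm{L\phi}\le13\norm\phi$. Now \eqref{coer} gives $\norm{\sqrt N\phi}\le27\chi\norm\phi$. So the part of $\phi$ with $\sqrt N>54\chi$ has norm at most $\norm\phi/2$. The remaining part has norm at most $e^{54\chi}$, because $\psi$ is a unit vector. Hence $\norm\phi\le2e^{54\chi}$. Finally $\norm{e^wA\psi}\le18\norm\phi$, so $\norm{e^w\Psi}\le13\norm\phi\le e^{58\chi}$.
\end{proof}

The algorithm has access to $H$, while the gap belongs to $H^\circ$. The next lemma shows that short computations cannot tell them apart on states that decay like $\Psi$.

\begin{lemma}\label{local}
For real $0<|h|\le h_0$ we have $\norm{(H-H^\circ)\Phi}\le(2/|h|)e^{-\sqrt m}\norm{e^w\Phi}$ for all $\Phi$. Consider a circuit that acts on $\K$ only through controlled evolutions $e^{itH}$ with total time $\sum|t|\le T$. Replacing $H$ by $H^\circ$ changes its output on the input $\Phi$ by at most
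\[
Te^{5T}(2/|h|)e^{-\sqrt m}\norm{e^w\Phi}.
\]
\end{lemma}

\begin{proof}
Let $\widetilde A=\binom IA$, so that $\norm{\widetilde A}\le1+1/|h|$. The two nonzero blocks of $(H-H^\circ)e^{-w}$ are $\widetilde A(I-\Pi)e^{-w}$ and $(I-\Pi)e^{-w}\cdot e^w\widetilde A^\dagger e^{-w}$. Since $\norm{(I-\Pi)e^{-w}}=e^{-\sqrt m}$, both have norm at most $(6+1/|h|)e^{-\sqrt m}$. This proves the first claim.

By Lemma \ref{expand}, $\norm{e^wHe^{-w}-H}\le5$, so $\norm{e^we^{itH}e^{-w}}\le e^{5|t|}$. The other gates commute with $e^w$. Every intermediate state $\Phi'$ of the circuit therefore has $\norm{e^w\Phi'}\le e^{5T}\norm{e^w\Phi}$. Replace the evolutions one at a time, starting with the last, and use
\[
e^{itH}-e^{itH^\circ}=i\int_0^te^{i(t-u)H^\circ}(H-H^\circ)e^{iuH}\,du .\qedhere
\]
\end{proof}

We now undo the conjugation. Let $H_s=W_sHW_s^\dagger$, $H_s^\circ=W_sH^\circ W_s^\dagger$ and $\Psi_s=W_s\Psi$. Write $\lambda_s$ for the eigenvalue, and put $\norm\Phi_s=\norm{e^wW_s^\dagger\Phi}$. The operator $H_s$ is the matrix $H$ with $\widehat G_s/h$ in place of $A$. So $hH_s/2$ can be block encoded with $O(1)$ runs of the quantized subroutine, without knowing $z(s)$. By \eqref{Glip} and $z(0)=0$, the first eigenvector is the known state $\Psi_0=(\Omega,\Omega,0)/\sqrt2$.

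The algorithm uses only values $h_0/(2\ell)\le|h|\le h_0$. For these, $2/|h|\le256\ell\chi^2m\le256m^{3/2}$. If $C_2$ is large enough, then
\begin{equation}\label{tiny}
(2/|h|)\,e^{59\chi-\sqrt m}\le e^{-\sqrt m/2}\le\gamma/200 .
\end{equation}

\begin{lemma}\label{near}
Let $h$ be in this range and let $|s-s'|\le\gamma|h|/200$. Then
\[
\norm{\Psi_s}_{s'}\le e^{59\chi},\qquad|\lambda_s-\lambda_{s'}|\le\gamma/50,\qquad|\langle\Psi_s,\Psi_{s'}\rangle|\ge1/2 .
\]
\end{lemma}

\begin{proof}
Up to a phase, $W_{s'}^\dagger W_s$ is a displacement. By \eqref{speed} its length is at most $2\chi|s-s'|/|h|\le1/4$. Part 3 of Lemma \ref{expand} and Proposition \ref{eig} give the first bound.

By \eqref{Glip}, $\norm{H_s-H_{s'}}\le\gamma/100$. Lemma \ref{local}, applied at $s$ and at $s'$, and \eqref{tiny} then give
\[
\norm{(H_{s'}^\circ-\lambda_s)\Psi_s}=\norm{(H_{s'}^\circ-H_s^\circ)\Psi_s}\le\gamma/50 .
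\]
So $H^\circ_{s'}$ has an eigenvalue within $\gamma/50$ of $\lambda_s$. That eigenvalue is positive, and hence $\lambda_{s'}\le\lambda_s+\gamma/50$. Exchanging $s$ and $s'$ gives the second bound. All other eigenvalues of $H^\circ_{s'}$ are then at least $49\gamma/50$ away from $\lambda_s$. So the part of $\Psi_s$ orthogonal to $\Psi_{s'}$ has norm at most $1/49$.
\end{proof}

\subsection{Reading out the solution}

Let $\widehat O:\F\to\C^n\otimes\F$ be the quantization of the subroutine that returns $x_p$ with a single call. At $s=r$ put $O(h)=W_r^\dagger\widehat OW_r$ and
\[
y(h)=(I\otimes\psi^\dagger)\,O(h)\,\psi\in\C^n .
\]
For $1\le|j|\le\ell$ define
\begin{equation}\label{nodes}
h_j=\frac{jh_0}{2\ell},\qquad c_j=(-1)^{j+1}\binom{2\ell}{\ell+j}\Big/\binom{2\ell}{\ell}.
\end{equation}

\begin{lemma}\label{extra}
$\norm{x_p(r)-\sum_jc_jy(h_j)}\le32\,\ell\,4^{-\ell}$.
\end{lemma}

\begin{proof}
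Extend $H^\circ$ to complex $h$ by using $(A(\bar h)\Pi)^\dagger$ as its upper right block. By Lemma \ref{expand} this family is holomorphic, and it stays within $\gamma/4$ of $H^\circ(0)$ on the disc $|h|\le h_0$. Consider the circle of radius $\gamma/2$ around the eigenvalue $\lambda$ of $H^\circ(0)$. On this circle the resolvent of $H^\circ(0)$ has norm at most $2/\gamma$, so the resolvent of $H^\circ(h)$ has norm at most $4/\gamma$. The spectral projection
\[
P(h)=\frac1{2\pi i}\oint(\zeta-H^\circ(h))^{-1}d\zeta
\]
is therefore holomorphic and has norm at most $2$. It has rank one by continuity, and it equals $\Psi\Psi^\dagger$ for real $h$.

The Dyson series in Lemma \ref{expand} also applies to $O(h)\Pi$. Its constant term is $x_p(r)\otimes\Pi$, and its norm on the disc is at most $2$. Let $P_{11}(h)$ be the upper left block of $P(h)$. Then
\[
y(h)=2\,\mathrm{tr}_\F\big(\Pi O(h)\Pi\,P_{11}(h)\big)
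\]
for real $h\ne0$. This formula extends $y$ holomorphically to the disc, with $\norm{y(h)}\le8$ and $y(0)=x_p(r)$.

By Cauchy's estimate, on $|h|\le h_0/2$ the function $y$ is within $16\cdot4^{-\ell}$ of its Taylor polynomial of degree $2\ell-1$. The finite difference of order $2\ell$ of this polynomial vanishes, so the weights $c_j$ recover its value at $0$ exactly. The claim follows from $|c_j|\le1$.
\end{proof}

\subsection{The algorithm}

\begin{algo}[Quantum solver for nonlinear systems]\label{alg}
For each $h=h_j$ in \eqref{nodes}, steps 1 and 2 define a unitary $V_h$. All estimates are kept in quantum registers.
\begin{enumerate}
\item Prepare $\Psi_0$. Divide $[0,r]$ into intervals of length $1/\lceil200/(\gamma|h|)\rceil$.
\item For each interval $[s,s']$ in order, do the following.
\begin{enumerate}
\item Run phase estimation for $H_s$ with precision $\gamma/10$, and call the result $\theta$.
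\item Apply the sequence of Theorem \ref{fp} to move from $\Psi_s$ to $\Psi_{s'}$. To implement $R_{\Psi_s}$, run phase estimation for $H_s$ with precision $\gamma/10$, apply the phase $e^{i\pi/3}$ if the result is within $\gamma/2$ of $\theta$, and undo the estimation. Implement $R_{\Psi_{s'}}$ in the same way with $H_{s'}$.
\end{enumerate}
\item Form the circuit that applies $V_h$, then block encodes $\widehat O$ on the first summand of $\K$ and zero on the other two, and then applies $V_h^{-1}$. All registers of $V_h$ count as ancillas.
\item Take the linear combination of these circuits with weights $c_j$. Amplify it by $\Theta=2\sum_j|c_j|$ using Theorem \ref{qsvt}(a) with error $\epsilon/2$.
\end{enumerate}
Theorems \ref{sim} and \ref{fp} are used with $\eta=e^{-\ell}$ and $M=hH_s$ or $hH_{s'}$.
\end{algo}

\subsection{Analysis}

We now complete the proof of Theorem \ref{main}.

\subsubsection{Correctness}

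Suppose that an interval begins with the state $\Psi_s$, and first replace $H_s,H_{s'}$ by $H_s^\circ,H_{s'}^\circ$. Step 2(a) leaves $\Psi_s$ unchanged. Up to an error $\eta$ in norm, it returns $\theta$ with $|\theta-\lambda_s|\le\gamma/10$. Then $|\theta-\lambda_{s'}|\le0.12\gamma$ by Lemma \ref{near}. By the gap in Proposition \ref{eig}, step 2(b) implements $R_{\Psi_s}$ and $R_{\Psi_{s'}}$ to error $O(\eta)$. With the exact operators $R$, the interval ends within $\eta$ of a multiple of $\Psi_{s'}$, by Lemma \ref{near} and Theorem \ref{fp}. We call the run with exact operators the ideal run.

Each exact operator $R^{\pm1}$ adds to the state a multiple of $\Psi_s$ or $\Psi_{s'}$ with a coefficient of modulus at most $1$. By Lemma \ref{near}, every state $\Phi$ between two operations of the ideal run has
\[
\norm\Phi_s,\ \norm\Phi_{s'}\le O(\ell)\,e^{59\chi}.
\]
One operation uses total evolution time $T=O(\ell/\gamma)=O(\chi^2\ell)$, with a constant that does not depend on $C_2$. By Lemma \ref{local} and \eqref{tiny}, restoring the true Hamiltonian changes its action on $\Phi$ by at most $O(\ell)Te^{5T-\sqrt m/2}$. This is at most $\eta$ if $C_2$ is large.

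The error of a product of unitaries is at most the sum of the errors of the factors on their ideal inputs. We add these errors over all intervals and include the errors of Hamiltonian simulation. It follows that $V_h$ leaves $\K$ within trace distance $r\,\poly(\chi,\ell)e^{-\ell}$ of $\Psi_r$. The vector encoded in step 3 is the expectation of a contraction in this state. Up to an error of the same order it equals $y(h)/2$.

Before amplification, step 4 encodes $\widetilde y/\Theta$ for a vector $\widetilde y$. By Lemma \ref{extra},
\[
\norm{\widetilde y-x_p(r)}\le32\,\ell\,4^{-\ell}+r\,\poly(\chi,\ell)e^{-\ell}\le\epsilon/2
\]
if $C_1$ is large. In particular $\norm{\widetilde y}\le7/8$, so Theorem \ref{qsvt}(a) applies and gives the required output.

\subsubsection{Running time}

There are $O(r/(\gamma|h|))$ intervals. Each uses $O(\ell^2/(\gamma|h|))$ evolutions for time $|h|$, and each evolution uses $O(\ell)$ runs of a quantized subroutine. By \eqref{par}, $1/(\gamma|h|)=O(\chi^8\ell^3)$. Step 4 multiplies the cost by $\poly(\ell)$. The number of runs is therefore $Q=r\chi^{16}\poly(\ell)$.

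It remains to implement the reservoir on qubits. It starts in the vacuum, and a quantized call changes its particle number by at most one. No other gate changes this number. So it never holds more than $O(dQ)$ particles. We store a basis state as a sorted list of modes, using $O(dQ\log(pn))$ qubits. On the sectors that can be reached, $\widehat B$ is an $O(dQ)$-sparse matrix: it moves one element between the list and the call register, and its entries are signed square roots of multiplicities. Sparse Hamiltonian simulation implements each call to error $\epsilon/\poly(Q)$ at cost $\poly(Q,\log(pn))$. Running the algorithm with $\epsilon/2$ in place of $\epsilon$ absorbs these errors. This proves Theorem \ref{main}. \qed

\section{Quantum iterative algorithms}

\subsection{General iterative methods}

\begin{theorem}\label{iter}
Consider an iterative method with $\tau$ steps, sensitivity at most $\Lambda$, and $\norm{x_t}\le3/4$ for all $t$. Let each $F_t$ be computed with normalization $\alpha$, cost $C$ and at most $d$ calls. Then a vector within $\epsilon$ of $x_\tau$ can be encoded at cost $C\cdot\poly(\tau,\Lambda,d,\alpha,\log(n/\epsilon))$.
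\end{theorem}

\begin{proof}
Take $p=r=\tau$. For $0\le j\le\tau$ define
\[
G_j(y)=\frac1{(1+\alpha)\sqrt\tau}\Big(y_t-\mathbf 1[t\le j]\,F_t(y_1,\dots,y_{t-1})\Big)_{t\le\tau}.
\]
A uniform superposition over $t$, followed by a linear combination of two terms, computes $G_j$ with normalization $1$ and at most $\tau d+1$ calls. For $s=j-1+\theta$ with $0\le\theta\le1$, the system $G_s=0$ has the solution
\[
x(s)=(x_1,\dots,x_{j-1},\theta x_j,0,\dots,0).
\]
This path is continuous. The inverse of $(1+\alpha)\sqrt\tau\,DG_s(x(s))$ is block lower triangular with identity blocks on the diagonal. Its block $(t,i)$ below the diagonal is $\partial y_t/\partial e_i$ for $t<j$, is $\theta\,\partial y_j/\partial e_i$ for $t=j$, and is zero for $t>j$. All blocks have norm at most $\Lambda$, so this inverse has norm at most $\tau\Lambda$. Theorem \ref{main} applies with $\kappa=(1+\alpha)\tau^{3/2}\Lambda$.
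\end{proof}

For stochastic gradient descent with a given sequence of batches we have $F_t(x)=x-\rho\nabla f_t(x)$. If $f_t$ is convex with a $\beta$-Lipschitz gradient and $0\le\rho\le2/\beta$, then $\norm{DF_t}\le1$, and so $\Lambda=1$.

Many subroutines compute the intended step only to an error $\eta$, with a number of calls that grows like $\polylog(1/\eta)$. The following lemma shows that Theorem \ref{iter} covers them.

\begin{lemma}\label{approx}
Let $(F_t)$ have trajectory $x$ and sensitivity $\Lambda$. Suppose that within distance $\rho$ of $x$ the maps $F_t$ and $\widetilde F_t$ differ by at most $\eta$ and have $\beta$-Lipschitz derivatives. If $\eta\le1/\poly(\tau,\Lambda,\beta,1/\rho)$ for a suitable polynomial, then the trajectory of $(\widetilde F_t)$ is within $2\tau^{3/2}\Lambda\eta$ of $x$ and has sensitivity at most $2\tau\Lambda$.
\end{lemma}

\begin{proof}
Let $Z(y)=(y_t-F_t(y_1,\dots,y_{t-1}))_t$ and define $\widetilde Z$ in the same way. Then $\norm{DZ(x)^{-1}}\le\tau\Lambda$ and $\norm{\widetilde Z(x)}\le\sqrt\tau\eta$. A finite difference with step $\sqrt\eta$ gives $\norm{D\widetilde Z(x)-DZ(x)}\le(2+\beta)\sqrt{\tau\eta}$. For small $\eta$ it follows that $\norm{D\widetilde Z(y)-DZ(x)}\le1/(2\tau\Lambda)$ on the ball of radius $2\tau^{3/2}\Lambda\eta$ around $x$. So $y\mapsto y-DZ(x)^{-1}\widetilde Z(y)$ maps this ball into itself and contracts it by a factor $1/2$. Its fixed point is the trajectory of $(\widetilde F_t)$, and there $\norm{(D\widetilde Z)^{-1}}\le2\tau\Lambda$.
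\end{proof}

\subsection{Convex optimization}

A map $M$ is \emph{$\lambda$-strongly monotone} if $\mathrm{Re}\langle M(x)-M(y),x-y\rangle\ge\lambda\norm{x-y}^2$. Examples are the gradient of a $\lambda$-strongly convex function, the descent-ascent field of a strongly convex-concave function, and $x-T(x)$ for a $(1-\lambda)$-Lipschitz map $T$.

\begin{theorem}\label{mono}
Let $M$ be computed with normalization $\alpha$, cost $C$ and $d$ calls. Suppose that $M$ is $\lambda$-strongly monotone on the ball of radius $3/4$ in $\C^n$, and that $M(x^*)=0$ with $\norm{x^*}\le1/2$. Then a vector within $\epsilon$ of $x^*$ can be encoded at cost $C\cdot\poly(d,\alpha/\lambda,\log(n/\epsilon))$. If $M$ is a polynomial in the entries of $x$ with real coefficients, it suffices that the hypotheses hold in $\R^n$.
\end{theorem}

\begin{proof}
Let $G_s(x)=(1-s)x+sM(x)/\alpha$ and $\kappa=\max(1,\alpha/\lambda)$. Each $G_s$ is $(1/\kappa)$-strongly monotone. Fix $0<s<1$. By Brouwer's theorem, some $x$ in the ball is the projection of $x-G_s(x)$ onto the ball. Then $G_s(x)=-ax$ with $a\ge0$, and $a=0$ unless $x$ lies on the boundary. Hence $M(x)$ is a negative multiple of $x$. Monotonicity gives $\mathrm{Re}\langle x,x-x^*\rangle\le0$, so $\norm x\le\norm{x^*}$. Thus $x$ is an interior point and a zero of $G_s$.

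Call this zero $x(s)$, and put $x(0)=0$ and $x(1)=x^*$. Strong monotonicity gives $\norm{x(s)-x(s')}\le2\kappa|s-s'|$ and $\norm{DG_s(x(s))^{-1}}\le\kappa$. Now apply Theorem \ref{main} with $p=r=1$.

In the polynomial case the same argument gives a real path. On this path the derivative is a real matrix acting complex linearly, so its inverse has the same norm on $\C^n$ as on $\R^n$.
\end{proof}

\subsection{Least squares with nuclear norm regularization}

We identify a matrix $X\in\C^{n_1\times n_2}$ with the vector $x=\mathrm{vec}(X)$ of its entries. The nuclear norm $\norm X_*$ is the sum of its singular values. The data structures of \cite{KP} give an encoding of $b$ and a block encoding of $A/\mu(A)$ at polylogarithmic cost \cite{CGJ}. This is all that we use.

\begin{theorem}\label{nuclear}
Let $\norm A,\norm b\le1$ and $0<\lambda,\nu,\epsilon\le1$. Suppose that we have an encoding of $b$ and a block encoding of $A/\mu$, each of cost $C$. Let $X^*$ minimize
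\[
\tfrac12\norm{Ax-b}^2+\tfrac\lambda2\norm X_F^2+\nu\norm X_* .
\]
Then $\lambda\widetilde X/2$ can be encoded, for some $\widetilde X$ with $\norm{\widetilde X-X^*}_F\le\epsilon$, at cost $C\cdot\poly(\mu,1/\lambda,1/\nu,1/\epsilon,\log(n_1n_2))$.
\end{theorem}

\begin{proof}
Multiply $b$ and $\nu$ by $\lambda/2$, which multiplies $X^*$ by the same factor. We keep the same names, so now $\norm b\le\lambda/2$ and the target error is $\lambda\epsilon/2$. The gradient step
\[
\mathrm{vec}(Y(X))=x-\tfrac12\big(A^\dagger(Ax-b)+\lambda x\big)
\]
is $(1-\lambda/2)$-Lipschitz and preserves the balls of radius $1/2$ and $3/4$. It is computed with a normalization $1\le\alpha_0=O(1+\mu^2)$. The minimizer is the fixed point of the map that applies $\sigma\mapsto\max(\sigma-\nu/2,0)$ to the singular values of $Y(X)$ \cite{CCS}. In particular $\norm{X^*}_F\le1/2$.

Let $\delta=\lambda^2\epsilon/8$ and $\theta=\nu/(2\alpha_0)$. Take the polynomial $u$ from Theorem \ref{qsvt}(c) with thresholds $\theta^2$ and $(1+\delta)^2\theta^2$. Define
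\[
P(t)=\int_0^1u(tv^2)\,dv,\qquad q(\sigma)=\sigma P(\sigma^2/\alpha_0^2)=\int_0^\sigma u(v^2/\alpha_0^2)\,dv .
\]
Then $0\le P\le1$ on $[-1,1]$. The polynomial $q$ is odd, satisfies $0\le q'\le1$ on $[-1,1]$, and satisfies $|q(\sigma)-\max(\sigma-\nu/2,0)|\le2\delta\sigma$ on $[0,1]$. Put
\[
T(X)=P(YY^\dagger/\alpha_0^2)\,Y,\qquad Y=Y(X).
\]
This applies $q$ to the singular values of $Y$.

For Hermitian $Z,Z'$ with eigenpairs $(\zeta_i,v_i)$ and $(\zeta'_j,v'_j)$ we have
\[
\norm{q(Z)-q(Z')}_F^2=\sum_{i,j}|q(\zeta_i)-q(\zeta'_j)|^2\,|\langle v_i,v'_j\rangle|^2 .
\]
Applied to Hermitian dilations, this shows that transforming singular values by $q$ is $1$-Lipschitz in Frobenius norm on the unit ball. So $T$ is $(1-\lambda/2)$-Lipschitz on the ball of radius $3/4$, and it has a fixed point in the ball of radius $1/2$. Since $\norm{T(X^*)-X^*}_F\le\delta$, this fixed point is within $2\delta/\lambda=\lambda\epsilon/4$ of $X^*$.

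To block encode $YY^\dagger/\alpha_0^2$, run the encoding of $Y/\alpha_0$ and record in a new ancilla whether it succeeded. Then swap its row register with the input register and run the encoding backwards. Theorem \ref{qsvt}(b) now gives a subroutine for $T$ with normalization $2\alpha_0$ and $O(\log(1/\delta)/(\delta\theta^2))$ calls. Apply Theorem \ref{mono} to $M(X)=X-T(X)$ with error $\lambda\epsilon/4$.
\end{proof}

\section{Lower bounds}

\subsection{Polynomial sensitivity is necessary}

Consider a method $x_t=F_t(x_{t-1})$ with $\norm{x_t}\le1/2$, whose steps are computed with normalization $\alpha\ge1$ and $d\ge1$ calls. On the ball of radius $3/4$, the change of variables $x\mapsto z$ has first and second derivatives bounded by absolute constants. So there is $2\le\beta=O(\alpha d)$ with $\norm{DF_t}\le\beta$ and $\norm{D^2F_t}\le\beta^2$ on this ball. Let $\rho=\beta^{-2\tau}/4$. Let $Q(\epsilon)$ be the least number of calls with which every segment $F_t\circ\dots\circ F_{j+1}$, for $j\le t$, can be computed with normalization $1$ and error $\epsilon$ on the ball of radius $\rho$ around $x_j$.

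\begin{theorem}\label{converse}
We have $Q(\epsilon)\le\poly(\tau,\Lambda,d,\alpha,\log(1/\epsilon))$ and $Q(\rho/8)\ge\Lambda/4$. Hence, for a family of methods with $d,\alpha\le\poly(\tau)$, we have $Q(\epsilon)\le\poly(\tau,\log(1/\epsilon))$ if and only if $\Lambda\le\poly(\tau)$.
\end{theorem}

\begin{proof}
A run that starts within $\rho$ of $x_j$ is within $\beta^k\rho\le1/4$ of the trajectory after $k$ steps. By the chain rule and induction, a composition of $k$ steps has second derivative at most $2\beta^{2k}$ along such runs. These runs therefore have sensitivity at most $\Lambda+2\beta^{2\tau}\rho=\Lambda+1/2$. The upper bound follows from Theorem \ref{iter}, with the oracle for the starting point as the first step. The number of uses of the steps in that theorem does not depend on $n$.

For the lower bound choose a segment $\Phi$ and a unit vector $u$ with $\norm{D\Phi(x_j)u}=\Lambda$. Taylor's theorem gives $\norm{\Phi(x_j+\rho u)-\Phi(x_j)}\ge\rho(\Lambda-1/4)$. A subroutine with $Q$ calls is $Q$-Lipschitz in $z$, and hence $2Q$-Lipschitz in $x$. If its error is at most $\rho/8$, then $2Q\ge\Lambda-1/2\ge\Lambda/2$. The last claim follows because $\log(1/\rho)=O(\tau\log\beta)$.
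\end{proof}

\subsection{Tolerance to errors is not sufficient}

One might hope that any method which works with low precision arithmetic has an efficient quantum implementation. This is false.

\begin{theorem}\label{noise}
For every $\tau$ there is a family of methods with $\tau+2$ steps in dimension $n=2^{4\tau+16}$, defined by data oracles that depend on a bit $b$. Each step has normalization $O(1)$ and makes $O(1)$ calls and data queries. If an arbitrary error of norm at most $0.01$ is added in each step, the last iterate has norm at most $0.01$ for $b=0$ and at least $0.08$ for $b=1$. Every quantum algorithm that finds $b$ with probability $2/3$ makes at least $2^\tau$ data queries.
\end{theorem}

\begin{proof}
For unit vectors $u,u'$ in two orthogonal spaces, let
\[
\mathrm{Sw}(u,u')=I-uu^\dagger-u'u'^\dagger+u'u^\dagger+uu'^\dagger .
\]
For unit vectors $v_0,\dots,v_\tau\in\C^n$ the data oracles are the involutions
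\[
O_0=\mathrm{Sw}(\ket\varnothing,v_0),\qquad O_t=\mathrm{Sw}(v_{t-1}\otimes v_{t-1},\,v_t),\qquad O_*=I-2b\,v_\tau v_\tau^\dagger .
\]
Writing $r_t=v_t^\dagger x_t$, the method is
\[
x_0=v_0/3,\qquad x_t=(6-27|r_{t-1}|^2)\,r_{t-1}^2\,v_t\quad(1\le t\le\tau),\qquad x_{\tau+1}=b|r_\tau|^2\ket0 .
\]
The vector $r_{t-1}^2v_t$ is a block of $O_t$ applied to $x_{t-1}\otimes x_{t-1}$. The numbers $|r_t|^2$ and $b|r_\tau|^2$ are expectations in the iterate of linear combinations of the identity and a block of an oracle. So the steps have the stated complexity.

We have $6a^2-27a^4=1/3-27(a^2-1/9)^2$. For $|a-1/3|\le0.02$ this is within $0.006$ of $1/3$. By induction, $|r_t|$ stays within $0.02$ of $1/3$ in every run with errors at most $0.01$. This gives the claim about the last iterate.

For the lower bound choose the $v_t$ independently and uniformly from the unit sphere. We view the state of the algorithm as a vector valued $L^2$ function of $v_0,\dots,v_\tau$. Let $P$ be the orthogonal projector onto the closed span of the polynomials in the entries of the $v_t$, without complex conjugates. Tensoring with $v_t$ preserves the range of $P$. We claim that contraction with $v_t^\dagger$ almost preserves it:
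\begin{equation}\label{hardy}
\norm{(I-P)\,v_t^\dagger f}\le\norm f/\sqrt n\qquad\text{if }Pf=f .
\end{equation}
The other variables and registers play no role, and different degrees contribute orthogonally. So let $f:\C^n\to\C^n$ be a homogeneous polynomial of degree $k$. Let $g=Rv$ be a standard complex Gaussian vector, with $R=\norm g$. For the Gaussian measure the adjoint of $\partial/\partial\bar g_i$ is $\bar g_i-\partial/\partial g_i$. Since $f$ does not depend on $\bar g$, this gives
\[
\E\,|g^\dagger f(g)-\mathrm{div}f(g)|^2=\E\norm{f(g)}^2 .
\]
For each fixed $R$ the divergence is a polynomial in $v$. The left side is therefore at least $\E R^{2k+2}\,\norm{(I-P)v^\dagger f}^2$. The right side equals $\E R^{2k}\,\norm f^2$. As $\E R^{2k+2}=(n+k)\E R^{2k}$, we obtain \eqref{hardy}.

Run an algorithm with $T<2^\tau$ queries for $b=0$, and let $\phi_j$ be its state after $j$ queries. Each oracle contains at most six contractions in total. By \eqref{hardy}, inserting $P$ after every query changes $\phi_j$ by at most $6j/\sqrt n$. Call the resulting function $\widetilde\phi_j$.

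Consider the substitution $v_t\mapsto e^{i2^t\theta}v_t$ for all $t$. It commutes with $P$ and leaves $O_t$ unchanged for $t\ge1$. It turns $O_0$ into a trigonometric polynomial of degree one in $\theta$. So $\widetilde\phi_j$ has only frequencies at most $j<2^\tau$. Every monomial without conjugates that involves $v_\tau$ has frequency at least $2^\tau$. Hence $\widetilde\phi_j$ does not depend on $v_\tau$, and
\[
\norm{v_\tau^\dagger\phi_j}\le(6j+1)/\sqrt n .
\]
The same bound holds after any gates that do not depend on the oracles. By the hybrid argument \cite{BBBV}, the final states for $b=0$ and $b=1$ differ in $L^2$ by at most $2T(6T+1)/\sqrt n<0.06$. The algorithm therefore cannot find $b$ with probability $2/3$.
\end{proof}

In this example each step corrects errors in the length of the iterate and doubles errors in its phase. The final answer ignores the phase, but $\Lambda\ge2^\tau$. So the hypothesis of Theorem \ref{iter} cannot be weakened to one about the last iterate alone.

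\end{document}
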